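\documentclass[a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathtools, amsthm, amssymb}
\usepackage{bm, dsfont}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title[LSQR Iterations for Optimal Points and Weights]{The Number of LSQR Iterations for Optimally Chosen Points and Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
    Points and weights for least-squares approximation are usually chosen to make the system well conditioned.
    We ask how fast LSQR converges if they are chosen for fast convergence instead, for instance by clustering the spectrum.
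    Consider $m$-dimensional complex function spaces, at most $n=\lceil bm\rceil$ points, and unpreconditioned LSQR in an orthonormal basis and in exact arithmetic.
    For fixed $b>1$, fixed relative error $0<\delta<1$, and all large $m$, the worst-case number of iterations for the best points and weights is exactly
    \begin{equation*}
        \Big\lceil\frac{2\arcosh(1/\delta)}{\log b}\Big\rceil .
    \end{equation*}
    The upper bound comes from known Marcinkiewicz--Zygmund inequalities.
    The lower bound holds on a random space for all points and weights simultaneously, however ill conditioned, and gives the sharp convergence rate for $k$ iterations as long as $nk\log^3m=o(m^2)$.
    For bounded oversampling $n/m\ge2$ we find the order of the iteration count for every accuracy.
    As an application, we identify the asymptotically optimal oversampling factor for the arithmetic cost, when $\delta\to0$ and $\log(1/\delta)=o(m/\log^3m)$.
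\end{abstract}

\subjclass[2020]{Primary 65F10; Secondary 41A17, 60B20, 65Y20}
\keywords{Weighted least squares, LSQR, Marcinkiewicz--Zygmund inequality, iteration complexity, eigenvalue clustering}

\maketitle

\section{Introduction}

The analysis of weighted least-squares approximation rests on $L_2$ Marcinkiewicz--Zygmund (MZ) inequalities, see e.g., \cite{CDL13,BSU23,CDKU26}.
Such an inequality bounds the condition number of the least-squares system and thereby the number of steps of an iterative solver.
The solver, however, responds to the whole spectrum.
We ask whether points and weights can be chosen to exploit this.

Let $\mathcal F\subseteq L_2(\Omega,\nu)$ be an $m$-dimensional space of complex-valued functions with orthonormal basis $\eta_1,\dots,\eta_m$, and put $\bm\eta(x)=[\eta_1(x),\dots,\eta_m(x)]^\ast$.
A \emph{design} consists of finitely many points $x_i\in\Omega$ and weights $w_i>0$ for which the Gram matrix
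\begin{equation*}
    \bm M=\sum_{i}w_i\bm\eta(x_i)\bm\eta(x_i)^\ast=\bm L^\ast\bm W\bm L
\end{equation*}
is positive definite.
Here $\bm L$ has the rows $\bm\eta(x_i)^\ast$ and $\bm W=\diag(w_i)$.
For data $\bm y$, let $\bm{\hat g}_\star$ minimize $\|\bm W^{1/2}(\bm L\bm{\hat g}-\bm y)\|_2$, and let $\bm{\hat g}_k$ be the $k$-th iterate of LSQR \cite{PS82} for this problem, started at zero and run in exact arithmetic.
The largest relative error that actually occurs after $k$ steps is
\begin{equation*}
    \rho_k(\bm M)
    \coloneqq\sup_{\bm y:\,\bm{\hat g}_\star\ne\bm0}
    \frac{\|\bm{\hat g}_\star-\bm{\hat g}_k\|_{\bm M}}{\|\bm{\hat g}_\star\|_{\bm M}}
    \quad\text{with}\quad
    \|\bm z\|_{\bm M}^2=\bm z^\ast\bm M\bm z .
\end{equation*}
Our object is the iteration complexity
\begin{equation*}
    \mathcal I(m,n,\delta)
    \coloneqq\sup_{(\Omega,\nu),\mathcal F}
    \min\big\{k:\rho_k(\bm M)\le\delta\text{ for a design with at most $n$ points}\big\} .
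\end{equation*}
The design may be tailored to $\mathcal F$ and $\delta$ at no cost, and it need not be well conditioned.

An upper bound follows from the theorem of Batson, Spielman, and Srivastava \cite{BSS12}.
In the form of \cite[Theorem~3]{CDKU26}, it provides for every $\mathcal F$ and $n>m$ a design with at most $n$ points and spectrum in $[(1-q)^2,(1+q)^2]$, where $q=\sqrt{m/n}$.
The Chebyshev estimate for conjugate gradients \cite[Section~3.1]{Gre97} turns this into
\begin{equation}\label{eq:upper}
    \rho_k(\bm M)\le\frac{2q^k}{1+q^{2k}}=\frac1{\cosh\big(\frac k2\log\frac nm\big)} .
\end{equation}
In the other direction, Bartel \cite{Bartel26} proved that MZ inequalities with distortion $\varepsilon$ need order $\min\{m^2,m/\varepsilon^2\}$ points in the worst case.
He deduced a lower bound on the iteration count \emph{certified} by the condition number, and pointed out that LSQR itself may be faster.
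The difference can be drastic.
On his hard-to-discretize complete-graph space there is a design with only $m$ points for which LSQR terminates after two steps, see Remark~\ref{star}.

Our main result shows that there are spaces on which no shaping of the spectrum helps.

\begin{theorem}\label{maintheorem}
    There are absolute constants $C_0$ and $m_0$, and for every $m\ge m_0$ an $m$-dimensional function space $\mathcal F_m$, with the following property.
    If $n\ge m$ and $k\ge1$ satisfy
    \begin{equation}\label{eq:tau}
        \tau\coloneqq C_0\Big(\frac{nk\log^3m}{m^2}\Big)^{1/5}\le1 ,
    \end{equation}
    then every design for $\mathcal F_m$ with at most $n$ points obeys
    \begin{equation*}
        \rho_k(\bm M)\ge\frac1{\cosh\big(\frac k2\log\frac nm+k\tau\big)} .
    \end{equation*}
    Consequently, for fixed $b>1$ and $0<\delta<1$ and all sufficiently large $m$,
    \begin{equation}\label{eq:exact}
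        \mathcal I(m,\lceil bm\rceil,\delta)=\Big\lceil\frac{2\arcosh(1/\delta)}{\log b}\Big\rceil .
    \end{equation}
\end{theorem}

Thus, in the setting of \eqref{eq:exact}, optimizing the entire spectrum does not save a single iteration over \eqref{eq:upper} in the worst case.
The case $k=1$ concerns only the condition number, since $\rho_1(\bm M)$ is the best MZ distortion among all rescalings of the weights.
Our subject is $k\ge2$, where the condition number gives no lower bound at all.

For very small $\delta$ or very large $n$, condition \eqref{eq:tau} fails.
A second estimate covers this range, including finite termination, at the price of constants.

\begin{theorem}\label{ordertheorem}
    There is an absolute constant $c>0$ such that, for $m\ge m_0$, $2m\le n\le m^2$, and $0\le\delta<1$,
    \begin{equation*}
        c\min\Big\{\frac{m^2}n,\frac{\log(1/\delta)}{\log(n/m)}\Big\}
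        \le\mathcal I(m,n,\delta)
        \le\min\Big\{m,\Big\lceil\frac{2\log(2/\delta)}{\log(n/m)}\Big\rceil\Big\} ,
    \end{equation*}
    where the terms containing $\delta$ are infinite for $\delta=0$.
    The lower bound holds on $\mathcal F_m$.
\end{theorem}

In particular, a Gram matrix for $\mathcal F_m$ with at most $k\le m$ distinct eigenvalues needs at least of order $m^2/k$ points.
Together with $\mathcal I\ge1$, Theorem~\ref{ordertheorem} determines the order of $\mathcal I$ for every $\delta$ if $n/m$ is bounded, and for every admissible $n$ if $\delta\ge(m/n)^{m^2/n}$.
We do not know whether the term $m^2/n$ is sharp for smaller $\delta$ when $m\ll n<m^2$.

The rate $\sqrt{m/n}$ is familiar from Gaussian matrices.
It governs conjugate gradients on Wishart matrices \cite{DT21} and the best first-order methods preconditioned by a Gaussian sketch \cite{LP20}.
Lower bounds for general first-order methods on Gaussian designs are given in \cite{CMW20}, and for general matrix-vector algorithms in \cite{BHSW20,DEM26}.
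In these works the method learns about the random matrix only through products with vectors.
Here the rows and their weights are selected with full knowledge of the matrix, and the weights may differ by arbitrarily many orders of magnitude.

The space $\mathcal F_m$ is generated by Gaussian vectors.
Following the scheme of Gluskin \cite{Glu81}, we prove estimates for one design that are strong enough for a union bound over a net of designs.
A block bidiagonalization yields the rate $\sqrt{m/n}$ for any fixed weights.
The obstacle is that $\rho_k(\bm M)$ reacts to perturbations that are exponentially small in $k$, and to arbitrarily small ones if $\bm M$ is ill conditioned.
We therefore show that few eigenvalues lie close to the zeros of the LSQR polynomial.
Discarding most of these zeros then gives a polynomial that has nearly the same rate on the other eigenvalues and survives the passage to the net.

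Section~\ref{sec:poly} contains the facts on polynomials.
In Section~\ref{sec:gauss} we construct $\mathcal F_m$ and the net.
Section~\ref{sec:cluster} bounds the size of eigenvalue clusters and proves Theorem~\ref{ordertheorem}, and Section~\ref{sec:krylov} proves Theorem~\ref{maintheorem}.
Section~\ref{sec:cost} applies the result to the choice of the oversampling factor.

\subsection*{Notation.}
We write $\preceq$ for the Loewner order, $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm, and $\Pi_E$ for the orthogonal projector onto $E$.
Eigenvalues $\lambda_1\le\dots\le\lambda_m$ are counted with multiplicity.
A \emph{Gaussian} vector or matrix has independent standard complex normal entries.
The letters $c,C$ denote positive absolute constants that may change, and $m$ is always larger than a suitable absolute constant.

\section{Polynomial formulation}\label{sec:poly}

\subsection{The LSQR error in terms of the spectrum}

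Let $\mathcal P_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$.
The following identity is due to Greenbaum, cf.~\cite[Section~3.1]{Gre97}.

\begin{lemma}\label{minimax}
    We have $\rho_k(\bm M)=\min_{p\in\mathcal P_k}\max_i|p(\lambda_i(\bm M))|$.
    The minimum is attained by a polynomial of the form
    \begin{equation}\label{eq:product}
        P(x)=\prod_{l=1}^k(1-\omega_lx)
        \quad\text{with}\quad
        \omega_1\ge\dots\ge\omega_k\ge0 .
    \end{equation}
\end{lemma}

\begin{proof}
    LSQR produces the conjugate-gradient iterates for the normal equations \cite{PS82}.
    Its squared relative error is therefore $\min_{p\in\mathcal P_k}\sum_i\pi_i|p(\lambda_i)|^2$, where $\pi_i$ is the share of the $i$-th eigenvector in $\|\bm{\hat g}_\star\|_{\bm M}^2$.
    Every probability vector $\bm\pi$ occurs, and the minimax theorem gives the identity.
    A minimizer is a product of factors $1-\omega x$ with $\omega\in\mathds C$.
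    Replacing $\omega$ by $\max\{\operatorname{Re}\omega,0\}$ does not increase $|1-\omega x|$ for $x>0$.
\end{proof}

In particular, $\rho_k(\bm M)$ is nonincreasing in $k$, invariant under rescaling of $\bm M$, and zero for $k=m$.

\begin{remark}[The complete graph]\label{star}
    The space in \cite[Section~4]{Bartel26} lives on the edges of the complete graph with $m+1$ vertices.
    A design is a connected weighted graph on these vertices, and $(m+1)\bm M$ is its Laplacian restricted to $\bm1^\perp$.
    For the star with unit weights, this restriction has only the eigenvalues $1$ and $m+1$.
    Hence $m$ points give $\rho_2(\bm M)=0$, although the condition number is $m+1$.
\end{remark}

\subsection{Changing the degree}

We will prove the lower bound for a narrow range of degrees and transfer it to the others.
Raising the degree is classical, cf.~\cite{Sch11} for the resulting bound on minimal residual polynomials.

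\begin{lemma}\label{raise}
    If $\rho_k(\bm M)\le1/\cosh(ks)$ for some $s>0$, then $\rho_K(\bm M)\le1/\cosh(Ks)$ for every multiple $K$ of $k$.
\end{lemma}

\begin{proof}
    Let $P$ be as in Lemma~\ref{minimax} and let $T$ be the Chebyshev polynomial of degree $K/k$.
    Then $T(\cosh(ks)P)/\cosh(Ks)$ belongs to $\mathcal P_K$ and has modulus at most $1/\cosh(Ks)$ on the spectrum.
\end{proof}

To lower the degree, we discretize the logarithmic potential of the zeros.
We call $\lambda>0$ \emph{regular} for a polynomial \eqref{eq:product} if $|\log(\omega_l\lambda)|\ge m^{-4}$ for all $l$ with $\omega_l>0$.
This will be combined with
\begin{equation}\label{eq:elementary}
    |1-\mathrm e^t|\ge\tfrac12\min\{|t|,1\}\quad\text{for }t\in\mathds R .
\end{equation}

\begin{lemma}\label{lower}
    Let $1\le d\le K\le m$ and let $P$ be of the form \eqref{eq:product} with $K$ factors.
    Put $j=\lfloor K/d\rfloor$ and $d'=\lfloor K/j\rfloor$, so that $d\le d'\le2d$.
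    Then there is $p\in\mathcal P_{d'}$ with
    \begin{equation*}
        |p(\lambda')|\le m^6|P(\lambda)|^{1/j}
    \end{equation*}
    whenever $\lambda$ is regular for $P$ and $|\log(\lambda'/\lambda)|\le m^{-8}$.
\end{lemma}

\begin{proof}
    We keep every $j$-th factor, that is, $p(x)=\prod_{s=1}^{d'}(1-\omega_{sj}x)$, and set $\omega_l=0$ for $l>K$.
    Let $z=\lambda(1+\mathrm im^{-5})$ and $f(\omega)=\log|1-\omega z|$ for $\omega\ge0$.
    This function decreases from $f(0)=0$ until $\omega_\star=\lambda/|z|^2$ and increases afterwards, and $f(\omega_\star)\ge-\log(2m^5)$.
    Hence $f=f_-+f_+$, where $f_-(\omega)=f(\min\{\omega,\omega_\star\})$ is nonincreasing and $f_+$ is nonnegative and nondecreasing.
    Monotonicity gives
    \begin{equation*}
        jf_+(\omega_{sj})\le\sum_{l=(s-1)j+1}^{sj}f_+(\omega_l)
        \quad\text{and}\quad
        jf_-(\omega_{sj})\le\sum_{l=sj+1}^{(s+1)j}f_-(\omega_l) .
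    \end{equation*}
    Summing over $s$ and using $d'j\le K<(d'+1)j$, we obtain
    \begin{equation*}
        j\log|p(z)|\le\log|P(z)|-\sum_{l=1}^jf_-(\omega_l) ,
        \quad\text{so}\quad
        |p(z)|\le2m^5|P(z)|^{1/j} .
    \end{equation*}

    It remains to move $z$ to the real axis.
    We have $|1-\omega_lz|^2=|1-\omega_l\lambda|^2+m^{-10}(\omega_l\lambda)^2$.
    Regularity and \eqref{eq:elementary} give $\omega_l\lambda\le2m^4|1-\omega_l\lambda|$, and thus $|P(z)|\le(1+4m^{-2})^{m/2}|P(\lambda)|\le2|P(\lambda)|$.
    Moreover,
    \begin{equation*}
        |1-\omega_l\lambda'|\le|1-\omega_l\lambda|+2m^{-8}\omega_l\lambda\le(1+2m^{-3})|1-\omega_lz| ,
    \end{equation*}
    so $|p(\lambda')|\le2|p(z)|$.
    Altogether $|p(\lambda')|\le8m^5|P(\lambda)|^{1/j}$.
\end{proof}

\section{Gaussian construction}\label{sec:gauss}

\subsection{The function space}

Let $N=m^5$ and let $\bm a_1,\dots,\bm a_N\in\mathds C^m$ be independent Gaussian vectors.

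\begin{lemma}\label{frame}
    With probability tending to one as $m\to\infty$, the following hold.
    \begin{enumerate}
        \item[(a)] $\|\bm a_i\|_2^2\le2m$ for all $i$.
        \item[(b)] For every $J\subseteq\{1,\dots,N\}$, all nonzero eigenvalues of $\sum_{i\in J}\bm a_i\bm a_i^\ast$ are at least $\mathrm e^{-m^2}$.
        \item[(c)] There are $\nu_1,\dots,\nu_N>0$ with $\sum_{i=1}^N\nu_i\bm a_i\bm a_i^\ast=\Id$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Assertion (a) fails with probability at most $N\mathrm e^{-cm}$.

    For an $m\times m$ Gaussian matrix $\bm G$ we have $\sigma_{\min}^{-2}(\bm G)\le\|\bm G^{-1}\|_{\rm HS}^2=\sum_id_i^{-2}$, where $d_i$ is the distance of the $i$-th column from the span of the others.
    Each $d_i^2$ is a standard exponential variable, so $\mathds P(\sigma_{\min}^2(\bm G)\le t)\le m^2t$.
    A union bound over at most $m^{5m}$ sets proves (b) for $|J|=m$.
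    Smaller sets follow by interlacing and larger sets by monotonicity.

    The averages of $\bm a_i\bm a_i^\ast$ and of $(\bm a_i\bm a_i^\ast)^{\otimes2}$ have mean square Hilbert--Schmidt deviation at most $Cm^2/N$ and $Cm^4/N$ from their expectations.
    With probability tending to one, the deviations are at most $1/(8m)$ and $1/2$, respectively.
    Let $\bm Y$ be Hermitian with $\|\bm Y\|_{\rm HS}=1$ and $\bm a_i^\ast\bm Y\bm a_i\ge0$ for all $i$.
    A Gaussian vector $\bm a$ satisfies $\mathds E(\bm a^\ast\bm Y\bm a)^2=1+(\trace\bm Y)^2$, so (a) gives
    \begin{equation*}
        \frac12\le\frac1N\sum_{i=1}^N(\bm a_i^\ast\bm Y\bm a_i)^2
        \le\frac{2m}N\sum_{i=1}^N\bm a_i^\ast\bm Y\bm a_i
        \le2m\trace\bm Y+\frac14 .
    \end{equation*}
    Hence $\trace\bm Y>0$.
    By separation, $\Id$ is an interior point of the convex cone generated by the $\bm a_i\bm a_i^\ast$.
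    This cone thus contains $\Id-t\sum_i\bm a_i\bm a_i^\ast$ for some $t>0$, which proves (c).
\end{proof}

We equip $\Omega=\{1,\dots,N\}$ with the masses $\nu_i$ and define
\begin{equation*}
    \mathcal F_m\coloneqq\{f_{\bm c}:f_{\bm c}(i)=\bm a_i^\ast\bm c,\ \bm c\in\mathds C^m\} .
\end{equation*}
By (c), the map $\bm c\mapsto f_{\bm c}$ is an isometry, and we may take $\bm\eta(i)=\bm a_i$.
A design is now a pair $(J,w)$ with Gram matrix $\bm M=\sum_{i\in J}w_i\bm a_i\bm a_i^\ast$.
If the pair is fixed in advance, then $\bm L$ is a Gaussian matrix.
We will show that $\mathcal F_m$ satisfies both theorems with probability tending to one.

\subsection{Reduction to finitely many designs}

The weights range over an unbounded set, even after rescaling.
We can nevertheless approximate the \emph{truncated gaps}
\begin{equation*}
    \gamma_i(\bm M)\coloneqq\min\Big\{\log\frac{\lambda_{i+1}(\bm M)}{\lambda_i(\bm M)},m^2\Big\},
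    \quad i=1,\dots,m-1 .
\end{equation*}
For $m\le n\le m^2$, let $\mathcal D_n$ be the set of pairs $(J,w)$ with $m\le|J|\le n$ and $\log w_i\in m^{-12}\mathds Z\cap[0,m^5]$ for $i\in J$.
This set is deterministic and
\begin{equation}\label{eq:netsize}
    |\mathcal D_n|\le m^{23n} .
\end{equation}

\begin{lemma}\label{net}
    Assume (a) and (b) of Lemma~\ref{frame} and let $m\le n\le m^2$.
    For every design with at most $n$ points and Gram matrix $\bm M$, there is a design in $\mathcal D_n$ whose Gram matrix $\bm M'$ satisfies
    \begin{equation*}
        \sum_{i=1}^{m-1}|\gamma_i(\bm M)-\gamma_i(\bm M')|\le m^{-8} .
    \end{equation*}
\end{lemma}

\begin{proof}
    Put $\epsilon=m^{-12}$, $\beta=2m^3$, and $\Gamma=\mathrm e^{3m^2}$.
    Sort the weights, and suppose that two consecutive ones have a ratio $s>\Gamma$.
    We rescale so that the smaller one equals one.
    Then $\bm M=\bm M_s\coloneqq s\bm H+\bm B$, where the weights in $\bm H$ are at least one and those in $\bm B$ are at most one.
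    With $E=\range\bm H$, we have $\bm H\succeq\mathrm e^{-m^2}\Pi_E$ and $\bm0\preceq\bm B\preceq\beta\Id$.

    Let $u=m-\dim E$ and let $\bm B_0$ be the compression of $\bm B$ to $E^\perp$.
    For every $s\ge\Gamma$, $\bm x\in E$, and $\bm y\in E^\perp$, the Cauchy--Schwarz inequality gives
    \begin{align*}
        (\bm x+\bm y)^\ast\bm M_s(\bm x+\bm y)
        &\ge\big(s\mathrm e^{-m^2}-\beta/\epsilon\big)\|\bm x\|_2^2+(1-\epsilon)\bm y^\ast\bm B\bm y\\
        &\ge\beta\|\bm x\|_2^2+(1-\epsilon)\bm y^\ast\bm B\bm y .
    \end{align*}
    Together with interlacing and Weyl's inequality, this yields
    \begin{align*}
        (1-\epsilon)\lambda_i(\bm B_0)&\le\lambda_i(\bm M_s)\le\lambda_i(\bm B_0)&&\text{for }i\le u ,\\
        s\lambda_i(\bm H)&\le\lambda_i(\bm M_s)\le(1+\epsilon)s\lambda_i(\bm H)&&\text{for }i>u .
    \end{align*}
    If $u\ge1$, then $\gamma_u(\bm M_s)=m^2$ for all $s\ge\Gamma$.
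    Replacing $s$ by $\Gamma$ therefore changes each $\gamma_i$ by at most $4\epsilon$.
    It leaves the other ratios of consecutive weights unchanged.

    After fewer than $n$ such replacements and a rescaling, all weights lie in $[1,\Gamma^n]\subseteq[1,\mathrm e^{m^5}]$.
    Rounding their logarithms down to $\epsilon\mathds Z$ lowers each $\log\lambda_i$ by at most $\epsilon$.
    The total change of the truncated gaps is at most $m(4n+1)\epsilon\le m^{-8}$.
\end{proof}

\section{The size of eigenvalue clusters}\label{sec:cluster}

\subsection{Eigenvalue repulsion}

In this section we write $t_i=\log\lambda_i(\bm M)$.
A \emph{block} is a set of consecutive indices in $\{1,\dots,m\}$.
Its \emph{width} is the difference between the largest and the smallest $t_i$ in it.

\begin{lemma}\label{repulsion}
    Let $m\le n'\le n$, let $\bm L$ be an $n'\times m$ Gaussian matrix, and let $\bm M=\bm L^\ast\bm W\bm L$ for a fixed positive definite $\bm W$.
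    Fix disjoint blocks $I_1,\dots,I_k$ and numbers $D\ge1$ and $0<s\le1/D$.
    The event that $\|\bm L\|_{\rm HS}^2\le2mn$ and the blocks have total width at most $s$ has probability at most
    \begin{equation*}
        \mathrm e^{4mnDs}D^{-\sum_j|I_j|(|I_j|-1)} .
    \end{equation*}
\end{lemma}

\begin{proof}
    Consider the singular value decomposition $\bm W^{1/2}\bm L=\bm U\diag(\mathrm e^{t_i/2})\bm V^\ast$, where $\bm U$ has the orthonormal columns $\bm u_1,\dots,\bm u_m$.
    In these coordinates, Lebesgue measure is proportional to $\prod_i\lambda_i^{n'-m}\prod_{i<l}(\lambda_l-\lambda_i)^2\,\mathrm d\bm\lambda\,\mathrm d\bm U\,\mathrm d\bm V$ with invariant measures $\mathrm d\bm U$ and $\mathrm d\bm V$, see e.g., \cite{ER05}.
    Hence $(\bm t,\bm U)$ has, on $t_1\le\dots\le t_m$, a density proportional to
    \begin{equation}\label{eq:density}
        \mathrm e^{n'\sum_it_i}\cdot\prod_{i<l}\sinh^2\Big(\frac{t_l-t_i}2\Big)\cdot\mathrm e^{-Q(\bm t,\bm U)} ,
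    \end{equation}
    where $Q(\bm t,\bm U)=\sum_i\mathrm e^{t_i}\bm u_i^\ast\bm W^{-1}\bm u_i=\|\bm L\|_{\rm HS}^2$.

    Let $T$ be the linear map that fixes $t_1$, multiplies $t_{i+1}-t_i$ by $D$ if $i$ and $i+1$ lie in the same block, and fixes the other consecutive differences.
    It preserves the ordering, and $\det T\ge1$.
    On the event in question, it raises each $t_i$ by an amount between $0$ and $Ds\le1$.
    So the first factor in \eqref{eq:density} does not decrease, and $Q$ increases by at most $(\mathrm e^{Ds}-1)2mn\le4mnDs$.
    No difference $t_l-t_i$ decreases, and $\sinh(Dx)\ge D\sinh x$ for $x\ge0$.
    Thus the second factor is multiplied by at least $D^{\sum_j|I_j|(|I_j|-1)}$.
    The assertion follows because the image of the event under $(\bm t,\bm U)\mapsto(T\bm t,\bm U)$ has probability at most one.
\end{proof}

\begin{proposition}\label{clusters}
    With probability tending to one, the following hold for all $m\le n\le m^2$ and all designs for $\mathcal F_m$ with at most $n$ points.
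    \begin{enumerate}
        \item[(i)] For every polynomial \eqref{eq:product} with $k\le m$ factors, at most $6\sqrt{nk}$ eigenvalues of $\bm M$ are not regular.
        \item[(ii)] Every interval of length $s$ contains at most $C\sqrt{n(ms+\log m)}$ of the $t_i$.
    \end{enumerate}
\end{proposition}

\begin{proof}
    We work on the event of Lemma~\ref{frame}, where $\|\bm L\|_{\rm HS}^2\le2mn$ for every such design.

    For (i), apply Lemma~\ref{repulsion} with $D=m$ and $s=m^{-2}$ to all designs in $\mathcal D_n$ and to the at most $2^m$ partitions of $\{1,\dots,m\}$ into blocks.
    By \eqref{eq:netsize}, outside an event of probability $m^{23n}2^m\mathrm e^{4n}m^{-25n}\le m^{-n}$, disjoint blocks of total width at most $m^{-2}$ always satisfy $\sum_j|I_j|(|I_j|-1)\le25n$.
    The sum of these probabilities over $n\ge m$ tends to zero.

    Now take an arbitrary design.
    The indices of the eigenvalues that are not regular form at most $k$ disjoint blocks of total width at most $2km^{-4}\le2m^{-3}$.
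    For the matrix $\bm M'$ from Lemma~\ref{net}, the same blocks have total width at most $m^{-2}$.
    Hence $\sum_j|I_j|^2\le26n$, and the Cauchy--Schwarz inequality gives $\sum_j|I_j|\le6\sqrt{nk}$.

    For (ii), apply Lemma~\ref{repulsion} with $D=2$ to single blocks and to the widths $l/m$ for integers $1\le l\le m/2$.
    The same union bound shows that, for all designs in $\mathcal D_n$, every block $I$ of width at most $l/m$ satisfies $|I|(|I|-1)\le40n(l+\log m)$.
    If $s\le1/4$, we use Lemma~\ref{net} and $l=\lceil ms\rceil+1$.
    If $s>1/4$, the assertion is trivial because $\sqrt{nms}\ge m/2$.
\end{proof}

\subsection{Consequences for the iteration count}

\begin{proof}[Proof of Theorem~\ref{ordertheorem}]
    The upper bound follows from \eqref{eq:upper} and $\rho_m(\bm M)=0$.

    For the lower bound, take a design for $\mathcal F_m$ with at most $n$ points and let $k\le m^2/(144n)$.
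    Let $P$ be the minimizer from Lemma~\ref{minimax}, and let $R$ be the set of indices of regular eigenvalues.
    Proposition~\ref{clusters}(i) gives $|R|\ge m/2$.
    Fix a factor $1-\omega x$ of $P$ with $\omega>0$ and put $u_i=|\log(\omega\lambda_i)|$.
    By \eqref{eq:elementary} we have $|1-\omega\lambda_i|\ge\frac12\min\{u_i,m/n\}$, and therefore
    \begin{equation*}
        -\sum_{i\in R}\log|1-\omega\lambda_i|
        \le|R|\log\frac{2n}m+\int_{m^{-4}}^{m/n}|\{i\in R:u_i\le s\}|\,\frac{\mathrm ds}s .
    \end{equation*}
    If $n\le m^{3/2}$, Proposition~\ref{clusters}(ii) bounds the integral by $C(m+\sqrt n\log^{3/2}m)\le Cm$.
    If $n>m^{3/2}$, it is trivially at most $4m\log m\le8m\log(n/m)$.
    Summing over the factors and using $n\ge2m$, we obtain
    \begin{equation*}
        \log\rho_k(\bm M)\ge\frac1{|R|}\sum_{i\in R}\log|P(\lambda_i)|\ge-Ck\log\frac nm .
    \end{equation*}
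    Thus $\rho_k(\bm M)\le\delta$ forces $k>m^2/(144n)$ or $Ck\log(n/m)\ge\log(1/\delta)$.
\end{proof}

\section{The sharp convergence rate}\label{sec:krylov}

\subsection{Block bidiagonalization for fixed weights}

Bounds on the extreme singular values of a Gaussian matrix fail too often for a union bound over $\mathcal D_n$.
We gain probability by giving up a few directions.

\begin{lemma}\label{singular}
    Let $\bm G$ be an $h\times r$ Gaussian matrix, $1\le\ell\le r$, and $s>0$.
    Each of the two inequalities
    \begin{equation*}
        (\sqrt h-\sqrt{2r}-s)\|\bm v\|_2\le\|\bm G\bm v\|_2\le(\sqrt h+\sqrt{2r}+s)\|\bm v\|_2
    \end{equation*}
    holds, with probability at least $1-\mathrm e^{-\ell s^2}$, on a subspace of $\mathds C^r$ of codimension less than $\ell$.
\end{lemma}

\begin{proof}
    Write $\bm G=(\bm G_1+\mathrm i\bm G_2)/\sqrt2$ with real standard normal matrices.
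    Since $\bm G\bm v$ is the image of $(\bm v,\mathrm i\bm v)/\sqrt2$ under $[\bm G_1\ \bm G_2]$, the $r$ singular values of $\bm G$ lie between the extreme singular values of a real $h\times2r$ standard normal matrix.
    By Gordon's theorem \cite[Theorem~II.13]{DS01}, their expectations lie in $[\sqrt h-\sqrt{2r},\sqrt h+\sqrt{2r}]$.
    By Mirsky's inequality, the mean of the $\ell$ largest singular values is an $\ell^{-1/2}$-Lipschitz function for $\|\cdot\|_{\rm HS}$.
    By Gaussian concentration, it exceeds its expectation by more than $s$ with probability at most $\mathrm e^{-\ell s^2}$.
    This bounds the $\ell$-th largest singular value.
    The $\ell$-th smallest is treated in the same way.
\end{proof}

The next proof reveals a Gaussian matrix along a Golub--Kahan bidiagonalization.
For equal weights this technique appears in \cite{Sil85,DT21}, and similar conditioning underlies the lower bounds in \cite{BHSW20,CMW20}.
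The weights influence only the choice of the left blocks, and our estimate holds for every such choice.

\begin{proposition}\label{krylov}
    Let $\bm M=\bm L^\ast\bm W\bm L$ be as in Lemma~\ref{repulsion}.
    Let $0<\xi\le1/10$, and let $d\ge6/\xi$ and $\ell\ge1$ be integers with $d^2\ell\le\xi m/24$.
    With probability at least $1-4d\exp(-\xi^2m\ell/9)$, every $p\in\mathcal P_d$ satisfies
    \begin{equation*}
        |p(\lambda_i(\bm M))|\ge\frac1{d+1}\Big(\mathrm e^{-3\xi}\sqrt{\frac mn}\Big)^d
    \end{equation*}
    for at least $4d\ell$ indices $i$.
\end{proposition}

\begin{proof}
    Put $r=8d\ell$.
    The assumptions give $dr\le\xi m/3$ and $\sqrt{2r}\le\xi\sqrt m/3$.

    \emph{Step 1: The blocks.}
    We construct $\bm X_0,\dots,\bm X_d\in\mathds C^{m\times r}$ and $\bm U_1,\dots,\bm U_d\in\mathds C^{n'\times r}$ such that the columns within each of the two families are orthonormal.
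    Let $\mathcal X_j$ and $\mathcal U_j$ be the spans of the columns of the blocks with index at most $j$, with $\mathcal U_0=\{\bm0\}$.
    We fix $\bm X_0$ and put $\bm H_0=\bm L\bm X_0$.
    For $j=1,\dots,d$, we choose $\bm U_j$ orthogonal to $\mathcal U_{j-1}$ such that $\range(\bm W\bm L\bm X_{j-1})\subseteq\mathcal U_j$, by Gram--Schmidt and a fixed rule for completing to $r$ columns.
    Then we set
    \begin{gather*}
        \bm G_j=\Pi_{\mathcal X_{j-1}^\perp}\bm L^\ast\bm U_j ,\quad
        \bm R_j=(\bm G_j^\ast\bm G_j)^{1/2} ,\\
        \bm X_j=\bm G_j\bm R_j^{-1} ,\quad
        \bm H_j=\Pi_{\mathcal U_j^\perp}\bm L\bm X_j .
    \end{gather*}
    This reveals $\bm L\bm X_0,\bm L^\ast\bm U_1,\bm L\bm X_1,\dots$ in turn, and each block depends only on earlier products.
    By induction and unitary invariance, the compression of $\bm L$ to the orthogonal complements of the blocks used so far remains Gaussian, conditionally on the revealed products.
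    Hence, conditionally on the past, $\bm G_j$ is a Gaussian map into a space of dimension $m-jr$, and $\bm H_j$ is a Gaussian map into a space of dimension $n'-jr$.
    In particular, $\bm R_j$ is almost surely invertible.

    By construction, $\bm W\bm L\mathcal X_{j-1}\subseteq\mathcal U_j$ and $\bm L^\ast\mathcal U_j\subseteq\mathcal X_j$.
    The second inclusion gives $\bm U_i^\ast\bm L\bm X_j=\bm0$ for $i<j$, while $\bm U_j^\ast\bm L\bm X_j=\bm G_j^\ast\bm X_j=\bm R_j$.
    Thus, for $1\le j\le d$,
    \begin{equation}\label{eq:bidiagonal}
        \range(\bm M^j\bm X_0)\subseteq\bm L^\ast\mathcal U_j
        \quad\text{and}\quad
        \bm L\bm X_j=\bm U_j\bm R_j+\bm H_j .
    \end{equation}

    \emph{Step 2: One test matrix for all polynomials.}
    Starting from $\bm C_0=\Id_r$ and $\bm Y_0=\bm H_0$, define
    \begin{equation*}
        \bm C_j=-\bm R_j^{-1}\bm U_j^\ast\bm Y_{j-1} ,\quad
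        \bm Y_j'=(\Id-\bm U_j\bm U_j^\ast)\bm Y_{j-1} ,\quad
        \bm Y_j=\bm Y_j'+\bm H_j\bm C_j .
    \end{equation*}
    By induction, the columns of $\bm Y_j'$ and $\bm Y_j$ are orthogonal to $\mathcal U_j$.
    By \eqref{eq:bidiagonal}, we have $\bm Y_j=\bm Y_{j-1}+\bm L\bm X_j\bm C_j$.
    So $\bm Z=\sum_{j=0}^d\bm X_j\bm C_j$ satisfies $\bm L\bm Z=\bm Y_d$, and its columns are orthogonal to $\bm L^\ast\mathcal U_d$.
    The first part of \eqref{eq:bidiagonal} gives $\bm X_0^\ast\bm M^j\bm Z=\bm0$ for $1\le j\le d$.
    Since $\bm X_0^\ast\bm Z=\Id_r$, we obtain
    \begin{equation}\label{eq:test}
        \bm X_0^\ast p(\bm M)\bm Z=\Id_r\quad\text{for all }p\in\mathcal P_d .
    \end{equation}

    \emph{Step 3: The size of the test matrix.}
    The space $\mathcal Y_j=\range\bm Y_j'\subseteq\mathcal U_j^\perp$ has dimension at most $r$ and is determined before $\bm H_j$ is revealed.
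    We apply Lemma~\ref{singular} conditionally on the past, with $s=\xi\sqrt m/3$.
    With the asserted probability, each of the $3d+1$ inequalities
    \begin{align*}
        \|\bm H_j\bm c\|_2&\le(1+\xi)\sqrt n\,\|\bm c\|_2 ,&&0\le j\le d ,\\
        \|\bm G_j\bm c\|_2&\ge(1-\xi)\sqrt m\,\|\bm c\|_2 ,&&1\le j\le d ,\\
        \|\Pi_{\mathcal Y_j}\bm H_j\bm c\|_2&\le\xi\sqrt m\,\|\bm c\|_2 ,&&1\le j\le d ,
    \end{align*}
    holds on a subspace of codimension less than $\ell$.
    Hence there is a subspace $S\subseteq\mathds C^r$ of dimension at least $r-4d\ell=4d\ell$ such that, for $\bm v\in S$, the inequalities with index $j$ hold for $\bm c=\bm c_j\coloneqq\bm C_j\bm v$.

    Let $\bm v\in S$, and put $\bm y_j=\bm Y_j\bm v$, $\bm y_j'=\bm Y_j'\bm v$, and $\bm u_j=\bm U_j^\ast\bm y_{j-1}$.
    Then $\|\bm y_{j-1}\|_2^2=\|\bm y_j'\|_2^2+\|\bm u_j\|_2^2$ and $\|\bm u_j\|_2=\|\bm G_j\bm c_j\|_2\ge(1-\xi)\sqrt m\|\bm c_j\|_2$.
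    With $A=\frac{1+\xi}{1-\xi}\sqrt{n/m}\ge1$, expanding $\bm y_j=\bm y_j'+\bm H_j\bm c_j$ gives
    \begin{equation*}
        \|\bm y_j\|_2^2
        \le\|\bm y_j'\|_2^2+\frac{2\xi}{1-\xi}\|\bm y_j'\|_2\|\bm u_j\|_2+A^2\|\bm u_j\|_2^2
        \le\frac{A^2}{1-\xi}\|\bm y_{j-1}\|_2^2 .
    \end{equation*}
    We have $A/\sqrt{1-\xi}\le\Lambda\coloneqq\mathrm e^{3\xi}\sqrt{n/m}$ and $\|\bm y_0\|_2\le(1+\xi)\sqrt n\|\bm v\|_2$.
    It follows that $\|\bm c_j\|_2\le\Lambda^j\|\bm v\|_2$ for all $j$, and so $\|\bm Z\bm v\|_2\le(d+1)\Lambda^d\|\bm v\|_2$.
    By \eqref{eq:test},
    \begin{equation*}
        \|p(\bm M)\bm Z\bm v\|_2\ge\|\bm v\|_2\ge\frac{\|\bm Z\bm v\|_2}{(d+1)\Lambda^d}
        \quad\text{for all }\bm v\in S\text{ and }p\in\mathcal P_d .
    \end{equation*}
    Since $\bm Z$ is injective, the Courant--Fischer theorem completes the proof.
\end{proof}

\subsection{From fixed weights to all designs}

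\begin{proof}[Proof of Theorem~\ref{maintheorem}]
    For a pair $(n,k)$ satisfying \eqref{eq:tau}, put $q=\sqrt{m/n}$ and
    \begin{equation*}
        \xi=\frac\tau{12} ,\quad
        d=\Big\lceil\frac{\log m}\xi\Big\rceil ,\quad
        \ell=\Big\lfloor\frac{\xi m}{96d^2}\Big\rfloor ,\quad
        K=k\Big\lceil\frac dk\Big\rceil .
    \end{equation*}
    Then $\xi^5m^2=C_1nk\log^3m$ with $C_1=(C_0/12)^5$.
    For large $C_0$, this implies $n\le m^2$, $k\le m/2$, and $\xi\ge m^{-1/5}$.
    Consequently $2d<m$, $d\le K\le\min\{kd,m\}$, and $\ell\ge c\xi^3m/\log^2m\ge1$.
    After enlarging $C_0$, we have
    \begin{align}
        \xi^2m\ell/9&\ge cC_1nk\log m\ge25n\log m ,\label{eq:probability}\\
        (4d\ell)^2&\ge cC_1nk(\log m)/\xi>36nkd\ge36nK .\label{eq:count}
    \end{align}

    We apply Proposition~\ref{krylov} with $\xi$ and $\ell$ to every degree $d'$ with $d\le d'\le2d$ and every design in $\mathcal D_n$.
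    By \eqref{eq:netsize} and \eqref{eq:probability}, the total failure probability over all pairs $(n,k)$ is at most $\sum_{n\ge m}4m^3m^{-2n}$, which tends to zero.
    We fix vectors $\bm a_i$ for which all these conclusions hold, together with those of Lemma~\ref{frame} and Proposition~\ref{clusters}.

    Let $\bm M$ belong to any design with at most $n$ points.
    We claim that
    \begin{equation}\label{eq:claim}
        \rho_K(\bm M)\ge(\mathrm e^{-10\xi}q)^K .
    \end{equation}
    The right-hand side is at most $m^{-10}$, so we may assume $\rho_K(\bm M)\le1/2$.
    Take $\bm M'$ from Lemma~\ref{net}, and denote the eigenvalues of the two matrices by $\lambda_i$ and $\lambda_i'$.
    All properties in use are invariant under rescaling, so we normalize $\lambda_1=\lambda_1'=1$.

    Let $P$ be the minimizer with $K$ factors from Lemma~\ref{minimax}.
    From $|P(1)|\le1/2$ we get $\omega_1\ge1/(2K)$.
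    If $\lambda_i$ is regular, \eqref{eq:elementary} yields
    \begin{equation*}
        \frac12\ge|P(\lambda_i)|\ge\Big(\frac{\lambda_i}{2K}-1\Big)(2m^4)^{-(K-1)} ,
    \end{equation*}
    and hence $\log\lambda_i\le m^2/2$.
    So none of the gaps $\gamma_1,\dots,\gamma_{i-1}$ is truncated, for either matrix, and Lemma~\ref{net} gives $|\log(\lambda_i'/\lambda_i)|\le m^{-8}$.

    Let $j$, $d'$, and $p\in\mathcal P_{d'}$ be given by Lemma~\ref{lower}.
    Proposition~\ref{krylov} bounds $|p(\lambda_i')|$ from below for at least $4d\ell$ indices.
    By Proposition~\ref{clusters}(i) and \eqref{eq:count}, $\lambda_i$ is regular for one of them.
    For this index,
    \begin{equation*}
        m^{-1}(\mathrm e^{-3\xi}q)^{d'}\le|p(\lambda_i')|\le m^6|P(\lambda_i)|^{1/j}\le m^6\rho_K(\bm M)^{1/j} .
    \end{equation*}
    We raise this to the power $j$.
    Since $jd'\le K$ and $j\log m\le\xi K$, the claim \eqref{eq:claim} follows.

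    Suppose now that $\rho_k(\bm M)\le1/\cosh(ks)$ with $s=\log(1/q)+\tau$.
    Lemma~\ref{raise} then gives
    \begin{equation*}
        \rho_K(\bm M)\le2(\mathrm e^{-12\xi}q)^K\le2m^{-2}(\mathrm e^{-10\xi}q)^K ,
    \end{equation*}
    which contradicts \eqref{eq:claim}.
    This proves the first assertion.

    Finally, let $k_0$ be the right-hand side of \eqref{eq:exact} and $n=\lceil bm\rceil$.
    By \eqref{eq:upper}, $k_0$ iterations suffice.
    If $k_0=1$, we are done because $\rho_0=1$.
    Otherwise $k=k_0-1$ satisfies $\frac k2\log b<\arcosh(1/\delta)$.
    As $m\to\infty$, we have $n/m\to b$ and $\tau\to0$.
    Hence, for large $m$, every design for $\mathcal F_m$ with at most $n$ points has $\rho_k(\bm M)>\delta$.
\end{proof}

\begin{remark}[Typical data]
    Slow convergence is not confined to exceptional data.
    Fix a design and sample a function whose coefficient vector $\bm c$ is uniformly distributed on the unit sphere.
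    With probability at least $1-m^{-2}$, all coordinates of $\bm c$ in an eigenbasis of $\bm M$ have modulus at least $m^{-2}$.
    Then $\|p(\bm M)\bm c\|_2\ge m^{-2}\rho_k(\bm M)$ for all $k$ and all $p\in\mathcal P_k$.
    Up to the factor $m^{-2}$, our lower bounds on $\rho_k$ thus apply to the $L_2$ error of every Krylov method for the normal equations on such data.
\end{remark}

\section{Arithmetic cost and optimal oversampling}\label{sec:cost}

More points reduce the number of iterations but make each of them more expensive.
Assuming that one step has a cost proportional to $n^\alpha$, the oversampling factor $\mathrm e^{1/\alpha}$ was obtained in \cite[Section~5]{Bartel26} from the certified iteration count.
Theorem~\ref{maintheorem} shows that this factor is optimal for the actual worst-case cost, among all points and weights.

\begin{corollary}
    Fix $\alpha\ge1$, and let $\delta=\delta_m\to0$ with $\log(1/\delta)=o(m/\log^3m)$.
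    Every $m$-dimensional space has a design with $n$ points and an iteration count $k$ such that $\rho_k(\bm M)\le\delta$ and
    \begin{equation}\label{eq:cost}
        n^\alpha k\le(2\mathrm e\alpha+o(1))\,m^\alpha\log(1/\delta) .
    \end{equation}
    On the spaces $\mathcal F_m$, the constant $2\mathrm e\alpha$ cannot be lowered, and every sequence of designs with these properties satisfies $n/m\to\mathrm e^{1/\alpha}$.
\end{corollary}

\begin{proof}
    By \eqref{eq:upper}, at most $\lceil\mathrm e^{1/\alpha}m\rceil$ points and $\lceil2\alpha\log(2/\delta)\rceil$ iterations suffice.
    This gives \eqref{eq:cost}.

    Conversely, consider designs for $\mathcal F_m$ with $\rho_k(\bm M)\le\delta$ and \eqref{eq:cost}.
    Since $\alpha\ge1$ and $n\ge m$, we have $nk=\mathcal O(m\log(1/\delta))$, so $\tau\to0$.
    Put $x=\mathrm e^{2\tau}n/m>1$.
    Theorem~\ref{maintheorem} gives $\frac k2\log x\ge\arcosh(1/\delta)\ge\log(1/\delta)$, and therefore
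    \begin{equation*}
        n^\alpha k\ge2\mathrm e^{-2\alpha\tau}\frac{x^\alpha}{\log x}\,m^\alpha\log(1/\delta) .
    \end{equation*}
    The function $x^\alpha/\log x$ tends to infinity at both ends of $(1,\infty)$ and attains its minimum $\mathrm e\alpha$ only at $x=\mathrm e^{1/\alpha}$.
    Both assertions follow.
\end{proof}

For dense matrices we have $\alpha=1$.
In this range of accuracies, the best worst-case strategy then uses about $\mathrm em$ points and $2\log(1/\delta)$ iterations, apart from the cost of finding the design and acquiring the samples.

\begin{thebibliography}{99}

\bibitem{Bartel26}
F.~Bartel, \emph{Required number of points in $L_2$ Marcinkiewicz--Zygmund inequalities}, arXiv:2608.25886 (2026).

\bibitem{BSU23}
F.~Bartel, M.~Sch\"afer, and T.~Ullrich, \emph{Constructive subsampling of finite frames with applications in optimal function recovery}, Appl. Comput. Harmon. Anal. 65 (2023), 209--248.

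\bibitem{BSS12}
J.~Batson, D.~A. Spielman, and N.~Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput. 41 (2012), 1704--1721.

\bibitem{BHSW20}
M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, \emph{The gradient complexity of linear regression}, Conference on Learning Theory (2020), arXiv:1911.02212.

\bibitem{CMW20}
M.~Celentano, A.~Montanari, and Y.~Wu, \emph{The estimation error of general first order methods}, Conference on Learning Theory (2020).

\bibitem{CDKU26}
A.~Chkifa, M.~Dolbeault, D.~Krieg, and M.~Ullrich, \emph{Constructive discretization and approximation in reproducing kernel Hilbert spaces}, arXiv:2602.18719 (2026).

\bibitem{CDL13}
A.~Cohen, M.~A. Davenport, and D.~Leviatan, \emph{On the stability and accuracy of least squares approximations}, Found. Comput. Math. 13 (2013), 819--834.

\bibitem{DS01}
K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, 317--366.

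\bibitem{DT21}
P.~Deift and T.~Trogdon, \emph{The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic}, Quart. Appl. Math. 79 (2021), 125--161.

\bibitem{DEM26}
M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842 (2026).

\bibitem{ER05}
A.~Edelman and N.~R. Rao, \emph{Random matrix theory}, Acta Numer. 14 (2005), 233--297.

\bibitem{Glu81}
E.~D. Gluskin, \emph{Diameter of the Minkowski compactum is approximately equal to $n$}, Funct. Anal. Appl. 15 (1981), 57--58.

\bibitem{Gre97}
A.~Greenbaum, \emph{Iterative Methods for Solving Linear Systems}, SIAM, 1997.

\bibitem{LP20}
J.~Lacotte and M.~Pilanci, \emph{Optimal randomized first-order methods for least-squares problems}, arXiv:2002.09488 (2020).

\bibitem{PS82}
C.~C. Paige and M.~A. Saunders, \emph{LSQR: An algorithm for sparse linear equations and sparse least squares}, ACM Trans. Math. Software 8 (1982), 43--71.

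\bibitem{Sch11}
K.~Schiefermayr, \emph{A lower bound for the norm of the minimal residual polynomial}, Constr. Approx. 33 (2011), 425--432.

\bibitem{Sil85}
J.~W. Silverstein, \emph{The smallest eigenvalue of a large dimensional Wishart matrix}, Ann. Probab. 13 (1985), 1364--1368.

\end{thebibliography}

\end{document}
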